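\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\title{Posterior Sampling and a Bit-Counting Double Descent\\ in Finely Quantized Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the typical behavior of the global minimizer of ridge regression when each of the $N$ weights is restricted to $K=2^b$ levels. The data are $M=\alpha N$ noisy samples from a Gaussian linear model. The levels fill a bounded range with a smooth, positive, log-concave density, as in uniform quantization. We let $N\to\infty$, and then $K\to\infty$ with the ridge coefficient $\lambda\to0$. The rounding error vanishes in this limit, but the effect of quantization does not. For $\alpha$ below the interpolation threshold we prove three results. (i) If $\lambda K^{2/\alpha}$ has a finite limit, the training error is asymptotic to $DK^{-2/\alpha}$, and two scalar equations give $D$, the generalization error and the weight distribution. (ii) In this regime the minimizer behaves, on the exponential scale, as a posterior sample whose prior is set by the codebook. It generalizes strictly worse than the minimum-norm interpolator within the range. (iii) That interpolator is recovered if $\lambda K^{2/\alpha}\to\infty$. Below the threshold, the learning curve therefore drops discontinuously where the number of stored bits $bN$ reaches $\frac M2\log_2(1/\lambda)$. For uniform quantization in the limit of a wide range, this point is the peak of the double descent.
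\end{abstract}

\section{Introduction}

Storing weights with few bits is a standard way to reduce the cost of large models \cite{survey}. It turns training into a discrete problem, and one would like to know how the number of bits and the range of the levels change what is learned. A common intuition treats rounding as a small noise, whose effect disappears as the grid becomes fine.

Kashiwamura, Sakata and Imaizumi \cite{KSI} posed this question for ridge regression with quantized weights. From a replica symmetric (RS) calculation they predicted that there is an optimal range, and that quantization moves the double descent peak toward larger models. The calculation is not rigorous, and the Gaussian min-max theorem, which solves convex regression, gives only one-sided bounds for an integer program.

In this study we solve their model at high resolution, taking the dimension to infinity first and the number of levels second. The small-noise intuition turns out to fail for overparameterized models. The continuous problem has a polytope of interpolators. No grid point lies on it, but exponentially many lie close to it. Which of them fits best is an accident of the data, and the accident tends to happen where grid points are most numerous. The ridge penalty overrules this preference only when it exceeds the best attainable residual.

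For Gaussian data with label noise, and codebooks with a smooth log-concave density on a bounded range, we obtain the following.
\begin{itemize}
\item There are three phases, and in each we find the limiting weight distribution and generalization error (Theorem \ref{thm:main}). In one phase quantization acts as a temperature. There we also find the training error with its exact constant, and the RS description of \cite{KSI} fails.
\item In that phase the law of the minimizer, under a small resampling of the label noise, is dominated by a Bayesian posterior up to an arbitrarily small exponential factor (Theorem \ref{thm:post}).
\item A descent of the learning curve is triggered by the number of bits, at $bN=\frac M2\log_2(1/\lambda)$, whenever this point lies in the overparameterized region (Corollary \ref{cor}).
\end{itemize}

\subsection{Related Studies}
Double descent with continuous weights is well understood \cite{belkin,hastie}. Recent work on low precision in linear models analyzes particular training or rounding procedures \cite{zhang,saab}, whereas we study the global minimizer.

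For binary weights, second moment methods give the discrepancy of Gaussian vectors \cite{TMR} and bounds on the perceptron capacity \cite{DS}. Parisi-type formulas have recently been proved for Ising perceptrons and orthogonally invariant Ising spin glasses \cite{OAI,CM}. They are variational problems over paths, for two-valued spins. The closest result for many levels is that of Bogdanov, Rosen, Vafa and Vaikuntanathan \cite{BRVV}. They identify the scale $\Theta(K)^{-1/\alpha}$ by which a Gaussian matrix contracts some point of a hypergrid, and give evidence that finding such a point is hard. We obtain the exact constant in the presence of labels and a penalty, and we locate the minimizer.

Two older ideas lie behind our results. The first is the zero-entropy criterion of Krauth and M\'ezard \cite{KM}. The second is the observation in source coding that an optimal compressor of noisy data resembles a posterior sample \cite{donoho,WO}. Here the code is the image of a product grid, and its codewords are strongly dependent.

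Our proof uses a free energy of Thouless--Anderson--Palmer (TAP) type; see \cite{QS} for regression with a spherical prior and \cite{camilli} for variational bounds with log-concave priors. We take the use of many nearly orthogonal replicas from \cite{subag,CPS}, pinning from \cite{mont,RT}, and the combination of second moments with concentration from \cite{frieze}. The step that makes the bounds match is Lemma \ref{lem:conc}. It uses an inequality from the proof of the (B)-theorem \cite{CFM} to show both that the free energy is concave and that the second moment condition holds at every overlap.

\section{Problem Setup}

\subsection{Quantization}
Fix a range $\omega>0$, and put $I=[-\omega,\omega]$ and $I_\delta=[-\omega+\delta,\omega-\delta]$. Let $\pi$ be a smooth, positive, log-concave probability density on $I$. The codebook with $K=2^b$ levels and point density $\pi$ \cite{GN} is
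\[
\Omega=\{a_0<\dots<a_{K-1}\},\qquad \int_{-\omega}^{a_j}\pi(w)\,dw=\frac{j}{K-1}.
\]
Its gaps lie between $c/K$ and $C/K$, where $c,C$ denote positive constants that may change from line to line. Constant $\pi$ gives the uniform quantizer of \cite{KSI}. The quantiles of a truncated Gaussian are a non-uniform example. The power-of-two quantizer of \cite{KSI} is not of this form.

\subsection{Learning Problem}
Let $M=\lfloor\alpha N\rfloor$ and $y=Xw^0+\varepsilon$. The entries of $X\in\R^{M\times N}$, $w^0$ and $\varepsilon$ are independent centered Gaussians with variances $1/N$, $\rho>0$ and $\sigma^2>0$. For $\lambda\ge0$, let $\hat w$ minimize
\[
E(w)=\tfrac12\|y-Xw\|^2+\tfrac\lambda2\|w\|^2\qquad\text{over } w\in\Omega^N .
\]
The training and generalization errors are
\[
E_t=\tfrac1M\|y-X\hat w\|^2,\qquad E_g=\tfrac12\bigl(\sigma^2+\tfrac1N\|\hat w-w^0\|^2\bigr).
\]

Throughout, $\lambda=\lambda_K\to0$ as $K\to\infty$. An event holds \emph{w.h.p.} if its probability tends to one as $N\to\infty$ with all other parameters fixed. We write $Y\leadsto a$ if, for every $\epsilon>0$ and all sufficiently large $K$, $|Y-a|\le\epsilon$ w.h.p. The symbol $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$.

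Let $W^0\sim\mathcal N(0,\rho)$. We say that \emph{the weights converge to} a random variable $W$, coupled with $W^0$, if
\[
\tfrac1N\textstyle\sum_i\psi(\hat w_i,w_i^0)\leadsto\E\psi(W,W^0)
\]
for every bounded Lipschitz $\psi$. Since the weights are bounded, this implies $E_g\leadsto\frac12(\sigma^2+\E(W-W^0)^2)$.

\section{Single-Body Problem}

Let $Z\sim\mathcal N(0,1)$ be independent of $W^0$, and let $\mathcal M$ be the set of $I$-valued measurable functions $m=m(W^0,Z)$. Define
\[
q(m)=\sigma^2+\E(m-W^0)^2,\qquad \Gamma(m)=\sqrt{\alpha q(m)}-\E[Zm],\qquad
\alpha_c=\sup_{m\in\mathcal M}\frac{(\E[Zm])_+^2}{q(m)} .
\]
Since $\sigma>0$, the functional $\Gamma$ is strongly convex on $\mathcal M$ and $0<\alpha_c<1$. The minimum of $\Gamma$ is negative for $\alpha<\alpha_c$ and positive for $\alpha>\alpha_c$. The number $\alpha_c$ is the interpolation threshold for continuous weights in $I^N$.

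Let $m_{\rm ls}$ minimize $\Gamma$. For $\alpha<\alpha_c$, let $m_{\rm mn}$ minimize $\E m^2$ subject to $\Gamma(m)\le0$; the constraint is active because $\Gamma(0)>0$. These two functions describe least squares and minimum-norm interpolation over $I^N$. Each minimizes $\Gamma(m)+\frac\theta2\E m^2$, with $\theta=0$ and some $\theta>0$ respectively. The first-order condition gives
\begin{equation}\label{eq:clip}
m=\mathrm{clip}_I\Bigl(\frac{W^0+\kappa Z}{1+\theta\kappa}\Bigr),\qquad \alpha\kappa^2=q(m).
\end{equation}

Quantization produces a third kind of solution. For $\tau\ge0$ and $A,\kappa>0$, let $W_\tau$ have, given $(W^0,Z)$, the density
\begin{equation}\label{eq:nu}
\nu(w)\propto\pi(w)\exp\Bigl(-\frac\tau2w^2-\frac A2(w-W^0-\kappa Z)^2\Bigr),\qquad w\in I .
\end{equation}
Write $\langle\cdot\rangle$ for the average under $\nu$. We fix $(A,\kappa)$ by
\begin{equation}\label{eq:sp}
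A\,\E\bigl[\langle w^2\rangle-\langle w\rangle^2\bigr]=\alpha,\qquad \alpha\kappa^2=q(\langle w\rangle),
\end{equation}
and set
\[
Q_\tau=\E W_\tau^2,\qquad D_\tau=\frac\alpha A\exp\Bigl(\frac2\alpha\,\E\,\KL(\nu\|\pi)-1\Bigr).
\]

\begin{proposition}\label{prop:scalar}
For $\alpha<\alpha_c$ and $\tau\ge0$, the system \eqref{eq:sp} has a unique solution $(A,\kappa)\in(0,\infty)^2$, which is continuous in $(\alpha,\tau)$. The map $\tau\mapsto\tau D_\tau$ is an increasing bijection of $[0,\infty)$.
\end{proposition}

\section{Result}

\subsection{Phase Diagram}

\begin{theorem}\label{thm:main}
In the setting of Section 2, the following hold.
\begin{enumerate}
\item[(I)] If $\alpha>\alpha_c$, the weights converge to $m_{\rm ls}$, and $E_t\leadsto\Gamma(m_{\rm ls})^2/\alpha$.
\item[(II)] If $\alpha<\alpha_c$ and $\lambda K^{2/\alpha}\to\ell\in[0,\infty)$, let $\tau$ solve $\tau D_\tau=\ell$. Then the weights converge to $W_\tau$, and
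\[
K^{2/\alpha}E_t\leadsto D_\tau,\qquad E_g\leadsto\frac\alpha2\Bigl(\kappa^2+\frac1A\Bigr).
\]
\item[(III)] If $\alpha<\alpha_c$ and $\lambda K^{2/\alpha}\to\infty$, the weights converge to $m_{\rm mn}$.
\end{enumerate}
\end{theorem}

Phase I is the classical behavior. Phase II contains the unregularized problem $\lambda=0$, for which $\tau=0$. There the shape $\pi$ of the codebook affects the generalization error at order one, however fine the grid is.

In the RS solution of \cite{KSI}, a weight is the rounding of a centered Gaussian variable. Every weak limit of such laws as $K\to\infty$ is a clipped Gaussian, possibly degenerate, and so has an atom. The law of $W_\tau$ has a density. Hence the RS description of the weights is incorrect in phase II for all large $K$.

\subsection{The Minimizer as a Posterior Sample}
For $0<\eta<\sigma$, split the noise as $\varepsilon=\varepsilon'+\eta\xi$, where $\varepsilon'$ and $\xi$ are independent Gaussian vectors and $\xi$ is standard. Put $y'=y-\eta\xi$. For $w\in\Omega^N$ and $S\subset\Omega^N$, define
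\begin{equation}\label{eq:post}
z(w)=\exp\Bigl(-\frac{\|Xw-y'\|^2}{2\eta^2}-\frac\tau2\|w\|^2\Bigr),\qquad
\mathcal Z(S)=\sum_{w\in S}z(w),\qquad p(w)=\frac{z(w)}{\mathcal Z(\Omega^N)} .
\end{equation}
Thus $p$ is the posterior of a learner who assumes the small noise level $\eta$. When $\tau=0$, the prior of this learner is uniform on the codebook.

\begin{theorem}\label{thm:post}
Consider phase II and let $\epsilon>0$. For all sufficiently small $\eta$, and then all sufficiently large $K$, there is an event $\mathcal G$ that holds w.h.p. and satisfies, almost surely,
\[
\P(\hat w=w,\ \mathcal G\mid X,y')\le e^{\epsilon N}p(w)\qquad\text{for all } w\in\Omega^N .
\]
\end{theorem}

In particular, w.h.p. $\hat w$ avoids any set, determined by $(X,y')$, whose posterior probability is at most $e^{-2\epsilon N}$.

\subsection{Effect on Double Descent}
Fix $\gamma>0$ and let $\lambda=2^{-2b/\gamma}$. Then $\alpha<\gamma$ means $bN>\frac M2\log_2(1/\lambda)$: the weights hold more bits than are needed to store the labels to precision $\sqrt\lambda$. By Theorem \ref{thm:main}, for $\alpha\notin\{\gamma,\alpha_c\}$,
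\[
E_g\leadsto\mathcal E(\alpha):=
\begin{cases}
\frac12q(m_{\rm ls}), & \alpha>\alpha_c,\\[2pt]
\frac\alpha2(\kappa^2+1/A)\ \text{ at }\tau=0, & \gamma<\alpha<\alpha_c,\\[2pt]
\frac12q(m_{\rm mn}), & \alpha<\min(\gamma,\alpha_c).
\end{cases}
\]

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Throughout phase II, the limit of $E_g$ exceeds $\frac12q(m_{\rm mn})$ by at least $\alpha/(2A)$. If $\gamma<\alpha_c$, then
\[
\mathcal E(\gamma+)-\mathcal E(\gamma-)\ge\gamma/(2A)>0,
\]
with $A$ evaluated at $(\alpha,\tau)=(\gamma,0)$.
\item[(b)] Take uniform quantization and $\gamma<1$, and let $\omega\to\infty$. Then $\alpha_c\to1$, and for $\alpha\notin\{\gamma,1\}$,
\[
\omega^{-2}\mathcal E(\alpha)\to\tfrac12v(\alpha)\,\mathbf 1\{\gamma<\alpha<1\}.
\]
Here $v(\alpha)$ is the variance of the density proportional to $e^{-ax^2/2}$ on $[-1,1]$, with $a$ fixed by $a\,v(\alpha)=\alpha$. It decreases strictly from $1/3$ to $0$ on $(0,1)$.
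\item[(c)] As $\omega\to0$, $\mathcal E(\alpha)$ tends to $\frac12(\rho+\sigma^2)$ from below.
\end{enumerate}
\end{corollary}

Part (b) says that, with a wide range, the error keeps rising as the model grows past $N=M$. It peaks at $\alpha=\gamma=2b/\log_2(1/\lambda)$ and then collapses. This confirms the prediction of \cite{KSI} that quantization delays the benefit of overparameterization, but the law and the mechanism are different. Parts (b) and (c) also show that for $\gamma<\alpha<1$ the best ranges are bounded away from $0$ and $\infty$, even though the rounding error is negligible.

\section{Proof of the Main Results}

We state the tools first and prove them in the appendices. In Sections 5.1--5.3 we assume $\alpha<\alpha_c$.

\subsection{A Concave Free Energy}
Fix $\tau\ge0$ and put $\pi_\tau(w)=\pi(w)e^{-\tau w^2/2}$. For $|m|<\omega$ and $t\in\R$, write $A=e^t$ and define
\[
G(m,t)=\min_{h\in\R}\log\int_I\pi_\tau(w)\,e^{h(w-m)-A(w-m)^2/2}\,dw,\qquad G(\pm\omega,t)=-\infty .
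\]
Let $h(m,t)$ be the minimizer and $\nu_{m,t}$ the normalized integrand. This law has mean $m$, and we denote its variance by $\chi(m,t)$. Direct differentiation gives
\begin{equation}\label{eq:der}
\partial_mG=-h,\qquad \partial_tG=-A\chi/2,\qquad \partial_mh=1/\chi-A .
\end{equation}

\begin{lemma}\label{lem:conc}
The Hessian of $G$ is negative definite; in particular $A\chi<1$. Moreover, for $|r|<1$ there is $k=k(m,t,r)$, continuous in its arguments, such that
\begin{equation}\label{eq:two}
\E\exp\Bigl(k(v+v')+\frac{Ar}{1-r^2}\Bigl[vv'-\frac r2(v^2+v'^2)\Bigr]\Bigr)\le(1-r^2)^{A\chi/2},
\end{equation}
where $m+v$ and $m+v'$ are independent with law $\nu_{m,t}$.
\end{lemma}

For a tuple $\mu=(\mu_1,\dots,\mu_N)$ of laws on $I$, let $m(\mu)$ be the vector of means. Let $\chi(\mu)$, $Q(\mu)$ and $s(\mu)$ be the averages over $i$ of the variance, the second moment and $-\KL(\mu_i\|\pi)$. Put
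\begin{gather*}
D(\mu)=\chi(\mu)\,e^{-1-2s(\mu)/\alpha},\qquad
\mathcal F(\mu)=s-\tfrac\alpha2\log\chi-\tfrac\tau2Q=-\tfrac\alpha2(1+\log D)-\tfrac\tau2Q,\\
F_N(m,t)=\tfrac1N\textstyle\sum_iG(m_i,t)+\tfrac\alpha2(t+1-\log\alpha).
\end{gather*}
Expanding the relative entropy shows that, for $m=m(\mu)$ and $x=e^t\chi(\mu)/\alpha$,
\begin{equation}\label{eq:id}
F_N(m,t)=\mathcal F(\mu)+\tfrac1N\textstyle\sum_i\KL(\mu_i\|\nu_{m_i,t})-\tfrac\alpha2(x-1-\log x).
\end{equation}
Taking $h=0$ gives $G\le\min(0,C-t/2)$. Since $\alpha<1$, it follows that
\begin{equation}\label{eq:coer}
F_N(m,t)\le C-c|t| .
\end{equation}
From now on $(A,\kappa)$ solves \eqref{eq:sp} unless stated otherwise, and
\[
t^*=\log A,\qquad \Phi=-\tfrac\alpha2(1+\log D_\tau)-\tfrac\tau2Q_\tau .
\]

\begin{proposition}\label{prop:loc}
For every $\epsilon>0$ and bounded Lipschitz $\psi$, there is $\delta\in(0,\epsilon)$ such that the following hold w.h.p.
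\begin{enumerate}
\item[(a)] Every $(m,t)\in I^N\times\R$ with $\|Xm-y\|\le\delta\sqrt N$ and $F_N(m,t)\ge\Phi-\delta$ satisfies $F_N(m,t)\le\Phi+\epsilon$, $|t-t^*|\le\epsilon$ and
\[
\Bigl|\tfrac1N\textstyle\sum_i\int\psi(w,w_i^0)\,\nu_{m_i,t}(dw)-\E\psi(W_\tau,W^0)\Bigr|\le\epsilon .
\]
\item[(b)] Some $m\in I_\delta^N$ satisfies $Xm=y$ and $F_N(m,t^*)\ge\Phi-\epsilon$.
\end{enumerate}
\end{proposition}

\subsection{Two Estimates for All Labels}
The next two propositions connect the discrete problem with this free energy. Both concern $X$ alone and hold for all label vectors at once.

\begin{proposition}\label{prop:fit}
Fix $t\in\R$ and $\delta,\epsilon>0$. For all large $K$, the following holds w.h.p. simultaneously for all $m\in I_\delta^N$. If the tuple $\nu=(\nu_{m_i,t})_i$ satisfies $e^t\chi(\nu)\ge\alpha+\delta$, then some $w\in\Omega^N$ satisfies
\[
\tfrac1M\|Xw-Xm\|^2\le e^{\epsilon}K^{-2/\alpha}D(\nu),\qquad \tfrac1N\|w\|^2\le Q(\nu)+\epsilon .
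\]
\end{proposition}

\begin{proposition}\label{prop:ent}
Fix $K$ and $\eta,\epsilon>0$. W.h.p., for every $y'\in\R^M$ and every nonempty $S\subset\Omega^N$, there is a law $\mu$ on $S$ whose marginals $\mu_i$ satisfy
\[
\frac{\log\mathcal Z(S)}N\le\frac1N\sum_iH(\mu_i)-\frac\alpha2\log\Bigl(1+\frac{\chi(\mu)}{\eta^2}\Bigr)-\frac\tau2Q(\mu)-\frac{\|Xm(\mu)-y'\|^2}{2N\eta^2}+\epsilon .
\]
Here $H$ is the Shannon entropy.
\end{proposition}

\subsection{Phase II}
Put
\[
\beta=K^{2/\alpha}/D_\tau,\qquad e_*=\tfrac12(\alpha+\tau Q_\tau).
\]
Then $\beta\lambda\to\tau$ and $\frac\alpha2\log D_\tau=-\Phi-e_*$.

\emph{Step 1: for every $\epsilon>0$ and all large $K$, w.h.p.}
\begin{equation}\label{eq:up}
\beta E(\hat w)/N\le e_*+\epsilon .
\end{equation}
Let $t'=t^*+\epsilon_1$ with $\epsilon_1$ small. By Proposition \ref{prop:loc}(a) there is $\delta_1\in(0,\epsilon_1)$ such that $F_N(m,t')<\Phi-\delta_1$ whenever $Xm=y$. By part (b), some $m\in I_\delta^N$ has $Xm=y$ and $F_N(m,t^*)\ge\Phi-\delta_1/2$. Let $\nu=(\nu_{m_i,t'})_i$. Concavity in $t$ gives
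\[
\alpha-e^{t'}\chi(\nu)=2\,\partial_tF_N(m,t')\le-\delta_1/\epsilon_1 ,
\]
so Proposition \ref{prop:fit} applies to $\nu$.

Since $|\partial_tF_N|\le\frac12$, identity \eqref{eq:id} gives $\mathcal F(\nu)\ge F_N(m,t')\ge\Phi-\epsilon_1$. Part (a) with $\psi=w^2$ shows that $Q(\nu)$ is arbitrarily close to $Q_\tau$ when $\epsilon_1$ is small. The bound on $\mathcal F(\nu)$ then shows that $D(\nu)$ exceeds $D_\tau$ by an arbitrarily small amount at most. The vector supplied by Proposition \ref{prop:fit} proves \eqref{eq:up}.

\emph{Step 2: partition functions.} Define
\[
L(S)=\tfrac1N\log\mathcal Z(S)-\log K-\alpha\log\eta .
\]
Given $\psi$ and $\epsilon$, take $\delta$ from Proposition \ref{prop:loc}. Then take $\eta$ small and $K$ large. Let $\mu$ be the law of Proposition \ref{prop:ent} with error $\delta/8$.

Divide $I$ into $K$ consecutive cells of $\pi$-mass $1/K$. The $j$th cell contains $a_j$. Let $\tilde\mu_i$ spread the mass $\mu_i(a_j)$ over this cell in proportion to $\pi$. Then $H(\mu_i)=\log K-\KL(\tilde\mu_i\|\pi)$, and the first two moments change by at most $C/K$. In particular $\chi(\tilde\mu)\le\chi(\mu)+\eta^2$ for large $K$, and so
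\[
L(S)\le\mathcal F(\tilde\mu)-\frac{\|Xm(\mu)-y'\|^2}{2N\eta^2}+\frac\delta2 .
\]

Choose $t$ with $e^t\chi(\tilde\mu)=\alpha$. By \eqref{eq:id} and \eqref{eq:coer}, $\mathcal F(\tilde\mu)\le F_N(m(\tilde\mu),t)\le C$. Suppose that $L(S)\ge\Phi-\delta/2$. Then $\mathcal F(\tilde\mu)\ge\Phi-\delta$ and $\|Xm(\mu)-y'\|\le C\eta\sqrt N$. W.h.p. $\|X\|\le3$ and $\|\xi\|\le\sqrt N$, so $\|Xm(\tilde\mu)-y\|\le\delta\sqrt N$. Proposition \ref{prop:loc}(a) and \eqref{eq:id} now give
\[
L(S)\le\Phi+2\epsilon,\qquad \tfrac1N\textstyle\sum_i\KL(\tilde\mu_i\|\nu_{m_i(\tilde\mu),t})\le2\epsilon .
\]
By Pinsker's inequality, the $\mu$-average of $\frac1N\sum_i\psi(w_i,w_i^0)$ is then within $C\sqrt\epsilon$ of $\E\psi(W_\tau,W^0)$.

Fix $\epsilon_0>0$. Let $B_\pm$ be the set of $w\in\Omega^N$ for which
\[
\pm\Bigl(\tfrac1N\textstyle\sum_i\psi(w_i,w^0_i)-\E\psi(W_\tau,W^0)\Bigr)>\epsilon_0 .
\]
A law on $B_\pm$ cannot have the property just derived if $C\sqrt\epsilon<\epsilon_0$. Hence, for small $\epsilon$, w.h.p.
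\begin{equation}\label{eq:L}
L(\Omega^N)\le\Phi+2\epsilon,\qquad L(B_\pm)<\Phi-\delta/2 .
\end{equation}

\emph{Step 3: averaging over $\xi$.} A Gaussian integral gives
\[
\E_\xi\,e^{-\beta E(w)}=(1+\beta\eta^2)^{-M/2}\exp\Bigl(-\frac{\|Xw-y'\|^2}{2(\eta^2+1/\beta)}-\frac{\beta\lambda}2\|w\|^2\Bigr).
\]
W.h.p. $\|X\|\le3$ and $\|y'\|^2\le CN$. On this event, for fixed $\eta$ and every $w\in\Omega^N$,
\begin{equation}\label{eq:avg}
\E_\xi\,e^{-\beta E(w)}\le z(w)\exp\bigl(-N[\log K+\alpha\log\eta+\Phi+e_*-o_K(1)]\bigr).
\end{equation}
Sum over a set $S$ that does not depend on $\xi$, and apply Markov's inequality. W.h.p.,
\[
\min_{w\in S}\beta E(w)/N\ge e_*+\Phi-L(S)-o_K(1).
\]

Taking $S=\Omega^N$ and using \eqref{eq:up} and \eqref{eq:L}, we get $\beta E(\hat w)/N\leadsto e_*$. Taking $S=B_\pm$, and using \eqref{eq:up} with error $\delta/4$, we get $\hat w\notin B_\pm$. So the weights converge to $W_\tau$, and in particular $\|\hat w\|^2/N\leadsto Q_\tau$. Subtracting the penalty from $E(\hat w)$ gives $K^{2/\alpha}E_t\leadsto D_\tau$. The limit of $E_g$ follows from \eqref{eq:sp}. This proves Theorem \ref{thm:main}(II).

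For Theorem \ref{thm:post}, let $\mathcal G$ be the intersection of \eqref{eq:up}, the first bound in \eqref{eq:L}, and the norm bounds on $X$ and $y'$. The last two events depend only on $(X,y')$. On $\mathcal G\cap\{\hat w=w\}$ we have $1\le e^{N(e_*+\epsilon)-\beta E(w)}$. Averaging over $\xi$ with \eqref{eq:avg} gives the bound $e^{N(3\epsilon+o_K(1))}p(w)$. Since $\epsilon$ is arbitrary, the theorem follows. \qed

\subsection{Phases I and III}
These phases use the following standard consequence of Gaussian comparison.

\begin{lemma}\label{lem:cvx}
Let $(\bar m,\theta)$ be as in \eqref{eq:clip}, with $\bar m=m_{\rm ls}$ if $\alpha>\alpha_c$ and $\bar m=m_{\rm mn}$ if $\alpha<\alpha_c$.
\begin{enumerate}
\item[(a)] For every $\epsilon$ and bounded Lipschitz $\psi$, there is $\delta>0$ such that w.h.p. every $m\in I^N$ with
\[
\|Xm-y\|/\sqrt N\le\Gamma(\bar m)+\delta,\qquad \theta\|m\|^2/N\le\theta\,\E\bar m^2+\delta
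\]
satisfies $|\frac1N\sum_i\psi(m_i,w_i^0)-\E\psi(\bar m,W^0)|\le\epsilon$.
\item[(b)] If $\alpha>\alpha_c$, then $\min_{I^N}\|Xm-y\|/\sqrt N\to\Gamma(\bar m)$ in probability. If $\alpha<\alpha_c$, then for every $\epsilon$ there is $\delta>0$ such that w.h.p. some $m\in I_\delta^N$ has $Xm=y$ and $\|m\|^2/N\le\E\bar m^2+\epsilon$.
\end{enumerate}
\end{lemma}

In phase I, round the minimizer in (b) to the grid. This changes the residual norm by at most $C\sqrt N/K$. Since $\lambda\to0$, we get $\|X\hat w-y\|/\sqrt N\leadsto\Gamma(m_{\rm ls})$, and (a) applies to $\hat w$.

In phase III, take $m$ from (b) and put $\tau=0$. By Laplace's method, $e^t\chi(x,t)\to1$ as $t\to\infty$, uniformly in $x\in I_\delta$. Proposition \ref{prop:fit} with a large fixed $t$ therefore gives
\[
E(\hat w)/N\le CK^{-2/\alpha}+\tfrac\lambda2(\E m_{\rm mn}^2+3\epsilon).
\]
As $K^{-2/\alpha}=o(\lambda)$, we obtain $\|\hat w\|^2/N\le\E m_{\rm mn}^2+4\epsilon$ and $\|X\hat w-y\|^2\le C\lambda N$ for large $K$. Again (a) applies to $\hat w$. \qed

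\subsection{Proof of Corollary \ref{cor}}
(a) Both $m=\langle w\rangle$ and $m=m_{\rm mn}$ have the form $f(W^0+\kappa Z)$ with $f$ Lipschitz and $\alpha\kappa^2=q(m)$, and both satisfy $\Gamma(m)=0$ (see Appendix B). Gaussian integration by parts in $Z$ gives $\E f'=\alpha$, and integration by parts in $W^0$ then gives $\E[mW^0]=\alpha\rho$. So in both cases
\[
q(m)=\sigma^2+(1-2\alpha)\rho+\E m^2 .
\]
Since $\langle w\rangle$ is feasible for the minimum-norm problem, $q(\langle w\rangle)\ge q(m_{\rm mn})$. This is the first claim. The second follows because $(A,\kappa)$ is continuous in $\alpha$ and $\E m_{\rm mn}^2$ is nondecreasing in $\alpha$.

(b) Rescale so that $\omega=1$ and $\sigma,\sqrt\rho\to0$ at a fixed ratio. Let $\alpha<1$, and let $m$ be $W^0+a_0\sigma Z$ clipped to $[-\frac12,\frac12]$. Then $\Gamma(m)/\sigma\to\sqrt{\alpha(1+a_0^2)}-a_0$, which is negative for large $a_0$. So there are feasible points tending to $0$ in $L^2$. Hence $\alpha_c\to1$ and $q(m_{\rm mn})\to0$.

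At $\tau=0$, the function $G(x,t)+\alpha t/2$ is strictly concave, coercive, and even in $x$. Its maximum is at $x=0$, $e^t=a$. The feasible points just found approach this maximum. So the solution of the program \eqref{eq:prog} below satisfies $\langle w\rangle\to0$ in $L^2$ and $A\to a$. This gives the limit $\alpha/(2a)=v(\alpha)/2$. By Lemma \ref{lem:conc}, $a$ increases with $\alpha$, from $0$ to $\infty$, and the variance decreases strictly in $a$.

For $\alpha>1$, use $(\sqrt\alpha-1)\sqrt{q(m_{\rm ls})}\le\Gamma(m_{\rm ls})\le\Gamma(0)\to0$.

(c) We have $\alpha_c\le\omega^2/\sigma^2$, so phase I applies for small $\omega$. By \eqref{eq:clip},
\[
\E[m_{\rm ls}W^0]=\rho\,\P(|W^0+\kappa Z|<\omega)\ge c\,\omega,
\]
while $\E m_{\rm ls}^2\le\omega^2$. \qed

\section{Discussion and Conclusion}

At high resolution, and below the interpolation threshold, the implicit bias of quantized regression is decided by the comparison of $\lambda$ with $2^{-2b/\alpha}$. When the penalty is the smaller of the two, the codebook acts as a prior and the best-fitting grid point acts as a posterior sample. Exact minimization then generalizes worse than rounding the minimum-norm interpolator.

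The results have three limitations. First, they are asymptotic in $K$ and give no rate, so they do not determine the error at a fixed small number of bits. Second, log-concavity is used in Lemma \ref{lem:conc}, and other codebooks may need replica symmetry breaking even at high resolution. Third, they concern the global minimizer. The evidence in \cite{BRVV} suggests that efficient algorithms cannot reach a training error of order $K^{-2/\alpha}$, and their implicit bias is a separate question.

\appendix

\section{Concavity}

The following inequality is the argument of \cite[Lemma 2]{CFM}, with the mean of the gradient retained. Let a probability density on $\R^d$ be $e^{-|x|^2/2}$ times a compactly supported log-concave function. Then, for every polynomial $f$,
\begin{equation}\label{eq:cfm}
\Var f\le|\E\nabla f|^2+\tfrac12\E|\nabla f-\E\nabla f|^2 .
\end{equation}

To see this, we may assume by approximation that the density is $e^{-V}$ with $V$ smooth on $\R^d$ and $\nabla^2V\succeq\mathrm{Id}$. Let $\mathsf L=\Delta-\nabla V\cdot\nabla$. For $u\in C_c^\infty$, Bochner's identity and the Poincar\'e inequality give
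\[
\E(\mathsf Lu)^2\ge\E\|\nabla^2u\|_{\rm HS}^2+\E|\nabla u|^2\ge|\E\nabla u|^2+2\E|\nabla u-\E\nabla u|^2 .
\]
Completing squares, we get
\[
-2\E[f\,\mathsf Lu]-\E(\mathsf Lu)^2=2\E[\nabla f\cdot\nabla u]-\E(\mathsf Lu)^2\le|\E\nabla f|^2+\tfrac12\E|\nabla f-\E\nabla f|^2 .
\]
The functions $\mathsf Lu$ are dense among centered functions in $L^2$ \cite{CFM}. So the supremum of the left side is $\Var f$, which proves \eqref{eq:cfm}.

The inequality is strict for a smooth positive density on a compact interval and a nonconstant $f$ of degree at most two. Indeed, run the same argument with the solution of $-\mathsf Lu=f-\E f$ whose derivative vanishes at both ends. No boundary terms arise. Equality would force $u'=\frac12(f'+\E f')$, and this nonzero affine function cannot vanish at both ends.

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Here $A=e^t$. Move $(m,t)$ in a direction $(\dot m,\dot t)\ne0$ with $h$ frozen at its optimal value. This gives a smooth upper bound for $G$ that touches it at the starting point. Put $x=\sqrt A(w-m)$, so that $\E x=0$ and $\E x^2=A\chi$. The second derivative of the upper bound is
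\[
\Var\Bigl(\sqrt A\,\dot m\,x-\tfrac12\dot t\,x^2\Bigr)-A\dot m^2-\tfrac12\dot t^2A\chi .
\]
It is negative by the strict form of \eqref{eq:cfm}. So the Hessian of $G$ is negative definite, and \eqref{eq:der} gives $A\chi<1$.

For the second claim, put $v_\pm=(v\pm v')/\sqrt2$ and
\[
G_2(t_+,t_-)=\min_{h\in\R^2}\log\iint\pi_\tau(m+v)\pi_\tau(m+v')\,
e^{h\cdot(v,v')-(e^{t_+}v_+^2+e^{t_-}v_-^2)/2}\,dv\,dv' .
\]
Freeze $h$ again and put $x_\pm=e^{t_\pm/2}v_\pm$. These variables are centered. The second derivative of $G_2$ is at most
\[
\Var\Bigl(\tfrac12\textstyle\sum_\pm\dot t_\pm x_\pm^2\Bigr)-\tfrac12\textstyle\sum_\pm\dot t_\pm^2\,\E x_\pm^2,
\]
which is nonpositive by \eqref{eq:cfm}. So $G_2$ is concave.

At $(t,t)$, the function $G_2$ equals $2G(m,t)$ and both partial derivatives equal $-A\chi/2$. At $t_\pm=t-\log(1\pm r)$, the tangent plane therefore gives
\[
G_2\le2G(m,t)+\tfrac{A\chi}2\log(1-r^2).
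\]
By symmetry the minimizer at this point has the form $(h_r,h_r)$. With $k=h_r-h(m,t)$, the last inequality is \eqref{eq:two}. Continuity of $k$ follows from the implicit function theorem.
\end{proof}

\section{The Convex Problems}

\subsection{Proof of Proposition \ref{prop:scalar}}
Consider the program
\begin{equation}\label{eq:prog}
\max\Bigl\{F(m,t):=\E\,G(m,t)+\tfrac\alpha2(t+1-\log\alpha)\ :\ m\in\mathcal M,\ t\in\R,\ \Gamma(m)\le0\Bigr\}.
\end{equation}
Since $\alpha<\alpha_c$, some $m^\circ$ with values in some $I_\delta$, $\delta>0$, has $\Gamma(m^\circ)<0$. The objective is strictly concave, upper semicontinuous, and obeys \eqref{eq:coer}. By weak compactness there is a unique maximizer $(m^*,t^*)$. By Slater's condition it maximizes $F-\Lambda\Gamma$ for some $\Lambda\ge0$. If $\Lambda=0$, then $m^*$ is constant and $\Gamma(m^*)>0$. So $\Lambda>0$ and $\Gamma(m^*)=0$.

Put $A=e^{t^*}$, $\kappa=\sqrt{q(m^*)/\alpha}$ and $a=\Lambda/\kappa$. The gradient of $\Gamma$ at $m^*$ is $(m^*-W^0)/\kappa-Z$. The first-order conditions are therefore
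\[
h(m^*,t^*)=a(W^0+\kappa Z-m^*),\qquad \E[A\chi(m^*,t^*)]=\alpha .
\]
Write $h'=\partial_mh(m^*,t^*)>0$. The first condition makes $m^*$ a function of $W^0+\kappa Z$ with derivative $a/(h'+a)$. Since $\Gamma(m^*)=0$ means $\E[Zm^*]=\alpha\kappa$, integration by parts gives
\[
\E\frac a{h'+a}=\alpha .
\]
By \eqref{eq:der}, the second condition reads $\E\frac A{h'+A}=\alpha$. Hence $a=A$. It follows that $\nu_{m^*,t^*}$ is the density \eqref{eq:nu}, that $m^*=\langle w\rangle$, and that \eqref{eq:sp} holds.

Conversely, a solution of \eqref{eq:sp} has $\Gamma(\langle w\rangle)=0$ by the same integration by parts, and it satisfies the first-order conditions with $\Lambda=A\kappa$. So the solution is unique. Locally in $(\alpha,\tau)$ it stays in a compact set, by \eqref{eq:coer} and $\sigma^2\le q\le C$. Uniqueness then gives continuity.

Identity \eqref{eq:id} holds with expectations in place of averages. It shows that \eqref{eq:prog} has value $\Phi$, and that \eqref{eq:nu} maximizes $-\frac\alpha2\log D-\frac\tau2Q$ among conditional laws with feasible mean. Let $\tau<\tau'$ and test each maximizer in the other problem. Adding the two inequalities gives $Q_\tau\ge Q_{\tau'}$, and the first inequality then gives $D_\tau\le D_{\tau'}$. So $D_\tau$ is positive, continuous and nondecreasing, which proves the last claim. \qed

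\subsection{Gaussian Comparison}
We can write $Xm-y$ as the i.i.d. Gaussian matrix $[X,\varepsilon/(\sigma\sqrt N)]$ applied to the vector $(m-w^0,-\sigma\sqrt N)$. The Gaussian min-max theorem \cite{gordon}, \cite[Theorem 3]{TOH}, then reads as follows. Let $g\in\R^N$ be an independent standard Gaussian vector and
\[
\Gamma_N(m)=\sqrt{\alpha(\sigma^2+\|m-w^0\|^2/N)}-g\cdot m/N .
\]
For a compact set $\mathcal D\subset I^N$ depending only on $w^0$, put
\[
P=\min_{\mathcal D}\|Xm-y\|/\sqrt N,\qquad P'=\min_{\mathcal D}(\Gamma_N+e_N)_+ ,
\]
where the error term $e_N$ tends to zero in probability, uniformly on $I^N$. Then for every $x$,
\begin{equation}\label{eq:gordon}
\P(P\le x)\le2\P(P'\le x),\qquad\text{and}\qquad \P(P>x)\le2\P(P'>x)\ \text{ if $\mathcal D$ is convex.}
\end{equation}

For $\bar m\in\mathcal M$, let $\bar m_i=\bar m(w_i^0,g_i)$ and $\bar\kappa=\sqrt{q(\bar m)/\alpha}$. Strong convexity and the law of large numbers give, uniformly in $m\in I^N$,
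\begin{equation}\label{eq:sc}
\Gamma_N(m)\ge\Gamma(\bar m)+\frac1N\sum_i\Bigl(\frac{\bar m_i-w_i^0}{\bar\kappa}-g_i\Bigr)(m_i-\bar m_i)+\frac cN\|m-\bar m\|^2-o(1).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:loc}]
(a) By \eqref{eq:coer} we may restrict $t$ to a compact interval. Put $m^*_i=m^*(w_i^0,g_i)$, and let $\mathcal R_i\ge0$ be the amount by which $G(m_i,t)$ lies below its tangent plane at $(m_i^*,t^*)$. We have
\[
F_N(m^*,t^*)\to\Phi,\qquad \partial_tF_N(m^*,t^*)\to0,\qquad h(m_i^*,t^*)=A(w_i^0+\kappa g_i-m_i^*).
\]
Combining the tangent planes with \eqref{eq:sc} for $\bar m=m^*$ gives, uniformly,
\[
F_N(m,t)\le\Phi+A\kappa\,\Gamma_N(m)-\frac cN\|m-m^*\|^2-\frac1N\sum_i\mathcal R_i+o(1).
\]

Suppose that $F_N(m,t)\ge\Phi-\delta$ and $\Gamma_N(m)\le2\delta$. Then $F_N(m,t)-\Phi$, $\|m-m^*\|^2/N$ and $\frac1N\sum_i\mathcal R_i$ are all at most $C\delta$. W.h.p., half of the $m_i^*$ lie in a fixed compact subinterval of $(-\omega,\omega)$. For these indices, strict concavity gives $\mathcal R_i\ge c(\epsilon')>0$ whenever $|t-t^*|\ge\epsilon'$. So $|t-t^*|$ is as small as we like when $\delta$ is small.

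The laws $\nu_{x,t}$ increase stochastically in $x$. Hence the $W_1$ distance between $\nu_{m_i,t}$ and $\nu_{m_i^*,t}$ is $|m_i-m_i^*|$. Continuity in $t$ and the law of large numbers now give the bound for $\psi$. Thus all three conclusions of (a) hold for such $(m,t)$.

Let $\mathcal D$ be the closure of the set of $m$ for which some $t$ has $F_N(m,t)\ge\Phi-\delta$ and violates one of the conclusions. We have shown that $\Gamma_N\ge2\delta$ on $\mathcal D$ w.h.p. The first part of \eqref{eq:gordon} proves (a).

(b) For small $x>0$, the function $\bar m=(1-x)m^*+xm^\circ$ takes values in some $I_\delta$, and satisfies $\Gamma(\bar m)<0$ and $F(\bar m,t^*)>\Phi-\epsilon$. So w.h.p. the vector $(\bar m_i)_i$ lies in the convex set $\{m\in I_\delta^N:F_N(m,t^*)\ge\Phi-\epsilon\}$, and $\Gamma_N+e_N$ is negative there. Apply the second part of \eqref{eq:gordon} at level $0$.
\end{proof}

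\begin{proof}[Proof of Lemma \ref{lem:cvx}]
The first-order condition \eqref{eq:clip} and \eqref{eq:sc} give, uniformly in $m\in I^N$,
\[
\Gamma_N(m)+\frac{\theta}{2N}\|m\|^2\ge\Gamma(\bar m)+\frac\theta2\E\bar m^2+\frac cN\|m-\bar m\|^2-o(1).
\]
For (a), apply the first part of \eqref{eq:gordon} to the closure of the set of $m$ that obey the norm bound and violate the conclusion. For $\alpha>\alpha_c$, the display shows that $\min_{I^N}\Gamma_N\to\Gamma(\bar m)>0$, and (b) follows from both parts of \eqref{eq:gordon}. For $\alpha<\alpha_c$, mix $\bar m$ with $m^\circ$ as in the previous proof.
\end{proof}

\section{Proof of Proposition \ref{prop:fit}}

Write $A=e^t$. In Steps 1--3 we fix $m\in I_\delta^N$ with $A\chi\ge\alpha+\delta/2$, where $\chi,s,Q,D$ refer to the tuple $\nu$. Constants $c,C$ do not depend on $m$, $K$ or $N$. Terms $o(N)$ may depend on $K$ but are uniform in $m$. Note that $\chi$, $e^s$ and $D$ lie in $[c,C]$. It suffices to prove the claim with $C\epsilon$ in place of $\epsilon$, for $\epsilon<1$. Put
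\[
T=e^{2\epsilon}K^{-2/\alpha}D .
\]
The parameters $d_0,r_1,\zeta,K,n$ are chosen below in this order.

\emph{Step 1: a weighted count.} Draw $u_i\sim\nu_{m_i,t}$ independently. Round each $u_i$ at random to one of its two neighboring levels $w_i$, so that $\E[w_i\mid u_i]=u_i$. Let $v=w-m$ and
\[
\bar\chi=\E\|v\|^2/N\in[\chi,\chi+C/K^2].
\]
Let $f_i=d\nu_{m_i,t}/d\pi$; the function $\log f_i$ is $C$-Lipschitz. Call $(u,w)$ \emph{typical} if each of
\[
\|u-m\|^2,\quad \|v\|^2,\quad \|w\|^2,\quad \sum_i\log f_i(u_i),\quad \sum_ik(m_i,t,r)(u_i-m_i)
\]
is within $N^{3/4}$ of its mean, for all $r\in N^{-1}\mathbb Z$ with $|r|\le r_1$. By Hoeffding's inequality this has probability $1-o(1)$.

Each interval between consecutive levels has $\pi$-mass $1/(K-1)$. So $\P(w_i=a_j)\le e^{C/K}f_i(a_j)/K$, and for every $a\in\Omega^N$,
\begin{equation}\label{eq:atom}
\P(w=a,\ \text{typical})\le\exp\bigl(-N(\log K+s-C/K)+o(N)\bigr).
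\end{equation}

Define
\[
Y(v)=e^{-\|Xv\|^2/2T}\,\mathbf 1\Bigl\{\Bigl|\frac{\|Xv\|^2}{MT}-1\Bigr|\le\epsilon\Bigr\},\qquad
U=\E_{u,w}\bigl[\mathbf 1_{\rm typical}\,Y(v)\bigr].
\]
Under the exponential weight, the entries of $Xv$ are i.i.d. Gaussians with variance $T(1+o_K(1))$. So for large $K$ the indicator costs a factor $1-o(1)$, and $\E_XU=z_0e^{o(N)}$ with
\begin{equation}\label{eq:z}
z_0=(1+\bar\chi/T)^{-M/2},\qquad -\tfrac1N\log z_0=\log K+s+\tfrac\alpha2-\alpha\epsilon+o_K(1).
\end{equation}

\emph{Step 2: the second moment.} Take two independent typical samples and put $R=v\cdot v'/(N\bar\chi)$. If $|R|<1$, dropping the indicators and computing the Gaussian integral gives
\begin{equation}\label{eq:pair}
\E_X[Y(v)Y(v')]\le z_0^2e^{o(N)}\Bigl(1-\frac{R^2\bar\chi^2}{(\bar\chi+T)^2}\Bigr)^{-M/2}\le z_0^2e^{o(N)}(1-R^2)^{-M/2}.
\end{equation}
Let $d^2=\min_\pm\|v\pm v'\|^2/N$, which equals $2\bar\chi(1-|R|)+o(1)$.

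A ball of radius $d\sqrt N$ contains at most $(C(1+Kd))^N$ points of $\Omega^N$. It contains at most $e^{\alpha\epsilon N/4}$ points if $Kd\le d_0$ and $d_0=d_0(\epsilon)$ is small. Both facts follow by applying
\[
\#\{j\in\mathbb Z^N:\|j\|^2\le x^2N\}\le\inf_{a>0}\Bigl(e^{ax^2}\textstyle\sum_{l\in\mathbb Z}e^{-al^2}\Bigr)^N
\]
to differences of level indices, with $x=CKd$. We now split $\E_XU^2$ into three parts.

(i) \emph{Pairs with $Kd\le d_0$.} Use $Y(v')\le e^{-(1-\epsilon)M/2}$ and $\E_XY(v)\le z_0e^{o(N)}$. By \eqref{eq:atom} and \eqref{eq:z}, these pairs contribute at most
\[
z_0^2\exp N\Bigl[\frac{\alpha\epsilon}4-\frac{(1-\epsilon)\alpha}2+\frac\alpha2-\alpha\epsilon+o_K(1)\Bigr]=z_0^2\exp N\Bigl[-\frac{\alpha\epsilon}4+o_K(1)\Bigr].
\]

(ii) \emph{Pairs with $Kd>d_0$ and $|R|>r_1$.} Here $1-R^2\ge cd^2$ and $d\le C\sqrt{1-r_1}$ for large $N$. By \eqref{eq:atom} and \eqref{eq:pair}, each dyadic shell in $d$ contributes at most
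\[
z_0^2\bigl(C(1+Kd)K^{-1}d^{-\alpha}\bigr)^N\le z_0^2\bigl(C(1+1/d_0)\,d^{1-\alpha}\bigr)^N .
\]
Since $\alpha<1$, we can choose $r_1<1$, independently of $K$, so that this is at most $z_0^22^{-N}$. There are $O(\log K)$ shells.

(iii) \emph{Pairs with $|R|\le r_1$.} Let $r\in N^{-1}\mathbb Z\cap[0,r_1]$. Multiply \eqref{eq:two} over the coordinates. For a typical pair with $(u-m)\cdot(u'-m)\ge rN\chi$, the total exponent is at least $-o(N)$. The same holds for negative overlaps with $-r$ in place of $r$. Markov's inequality gives
\begin{equation}\label{eq:ld}
\P\bigl(\text{both typical},\ |(u-m)\cdot(u'-m)|\ge rN\chi\bigr)\le e^{o(N)}(1-r^2)^{NA\chi/2}.
\end{equation}

Given $(u,u')$, the difference $v\cdot v'-(u-m)\cdot(u'-m)$ is a sum of $N$ independent centered terms of size at most $C/K$. Its absolute value exceeds $\zeta rN\bar\chi$ with probability at most $2e^{-c\zeta^2r^2K^2N}$. Choose $\zeta>0$ so that
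\[
(1-(1-\zeta)^2r^2)^{\alpha+\delta/2}\le(1-r^2)^{\alpha+\delta/4}\qquad\text{for all } r\in[0,r_1],
\]
and then take $K$ large. Apply \eqref{eq:ld} at $(1-\zeta)r$, rounded down to $N^{-1}\mathbb Z$. Since $\bar\chi\ge\chi$, we get
\[
\P(\text{both typical},\ |R|\ge r)\le e^{o(N)}(1-r^2)^{N(\alpha+\delta/4)/2}.
\]
By \eqref{eq:pair}, the pairs with $r\le|R|<r+1/N$ contribute at most $z_0^2e^{o(N)}(1-r^2)^{N\delta/8}$.

Altogether $\E_XU^2\le z_0^2e^{o(N)}$. Moreover, for every fixed $n$, the pairs with $|R|>1/n$ contribute at most $z_0^2e^{-c_nN}$ for some $c_n>0$.

\emph{Step 3: raising the probability.} Let $\mathcal T$ be the set of $n$-tuples $v^a=w^a-m$, with $w^a\in\Omega^N$, such that
\[
\|w^a\|^2\le N(Q+\epsilon),\qquad \|v^a\|^2\le2N\bar\chi,\qquad |v^a\cdot v^{a'}|\le N\bar\chi/n\quad(a\ne a').
\]
Put
\[
\mathcal L(X)=\min_{\mathcal T}\Bigl(\frac1n\sum_a\|Xv^a\|^2\Bigr)^{1/2}.
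\]
Apply the Paley--Zygmund and Markov inequalities to the bounds of Step 2. With probability at least $e^{-o(N)}$, we have $U\ge z_0e^{-o(N)}$, and the pairs with $|R|>1/n$ carry an exponentially small fraction of $U^2$. On this event, $n$ independent draws from the weights that define $U$ lie in $\mathcal T$ with positive probability. Hence
\[
\P\bigl(\mathcal L\le\sqrt{(1+\epsilon)MT}\bigr)\ge e^{-o(N)}.
\]

The Gram matrix of a tuple in $\mathcal T$ has norm at most $3N\bar\chi$. So $\mathcal L$ is $\sqrt{3\bar\chi/n}$-Lipschitz in the standard Gaussian matrix $\sqrt NX$. Gaussian concentration first gives $\E\mathcal L\le\sqrt{(1+\epsilon)MT}+o(\sqrt N)$, and then
\[
\P\bigl(\mathcal L>e^{\epsilon}\sqrt{MT}\bigr)\le\exp(-c\,\epsilon^2K^{-2/\alpha}nN).
\]
Outside this event, some $w\in\Omega^N$ has $\|X(w-m)\|^2\le e^{2\epsilon}MT$ and $\|w\|^2\le N(Q+\epsilon)$.

\emph{Step 4: all $m$ at once.} Take a product grid in $I_\delta^N$ with mesh $\epsilon K^{-1/\alpha}$. It has at most $C(K,\epsilon)^N$ points. For $n$ large, Step 3 therefore holds w.h.p. at all grid points with $A\chi\ge\alpha+\delta/2$. The quantities $\chi,s,Q$ are $C$-Lipschitz in $m$ for the supremum norm, and $\|X\|\le3$ w.h.p. Passing from $m$ to its nearest grid point proves the proposition. \qed

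\section{Proof of Proposition \ref{prop:ent}}

For a law $\mu$ on $\Omega^N$, let $\mu_{ij}$ be the law of $(w_i,w_j)$ and put
\[
\mathrm{dep}(\mu)=N^{-2}\textstyle\sum_{i,j}\|\mu_{ij}-\mu_i\otimes\mu_j\|_{\rm TV}.
\]
We choose a small $\epsilon'$, then a large $n$, and then a large $k$, all independent of $N$.

\emph{Step 1: pinning.} Draw $w$ from the law on $S$ proportional to $z(w)$, and let $i,j_1,\dots,j_k$ be independent uniform indices. By the chain rule, the mutual informations of $w_i$ and $w_{j_l}$ given $w_{j_1},\dots,w_{j_{l-1}}$ sum over $l$ to at most $\log K$. By Pinsker's inequality, there is therefore a set $J$ of fewer than $k$ indices such that the conditional law given $w_J$ has expected $\mathrm{dep}$ at most $\sqrt{(\log K)/k}$.

The values of $w_J$ with probability below $K^{-k}/4$ have total mass at most $1/4$. So some value has probability at least $K^{-k}/4$ and a conditional law $\mu$ with $\mathrm{dep}(\mu)\le2\sqrt{(\log K)/k}$. This law is proportional to $z(w)$ on its support. With $m=m(\mu)$, it follows that
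\begin{equation}\label{eq:pin}
\log\mathcal Z(S)\le H(\mu)-\frac{\E_\mu\|X(w-m)\|^2+\|Xm-y'\|^2}{2\eta^2}-\frac{\tau N}2Q(\mu)+\log(4K^k).
\end{equation}

\emph{Step 2: an entropy bound for all such $\mu$.} Choose a finite set $\mathcal P$ of laws on $\Omega$ such that every law $p_0$ on $\Omega$ has some $p_1\in\mathcal P$ with $\KL(p_0\|p_1)\le\epsilon'$. Let $\nu$ be a product of $N$ laws from $\mathcal P$, with mean vector $m'$. For $w^1,\dots,w^n\in\Omega^N$, define
\[
\mathsf C_{aa'}=\frac{(w^a-m')\cdot(w^{a'}-m')}N,\qquad
\mathcal V=\frac M2\log\det\Bigl(\mathrm{Id}+\frac{\mathsf C}{\eta^2}\Bigr)-\frac1{2\eta^2}\sum_{a=1}^n\|X(w^a-m')\|^2 .
\]
A Gaussian integral gives $\E_Xe^{\mathcal V}=1$. By Markov's inequality and a union bound, w.h.p.
\[
\E_{\nu^{\otimes n}}e^{\mathcal V}\le(2|\mathcal P|)^N\qquad\text{for all such }\nu .
\]
We work on this event, intersected with $\{\|X\|\le3\}$. It depends only on $X$.

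Given $\mu$, choose $\nu$ with $\KL(\mu_i\|\nu_i)\le\epsilon'$ for all $i$. Then $\|m-m'\|^2\le C\epsilon'N$ and
\[
\KL(\mu\|\nu)\le\textstyle\sum_iH(\mu_i)-H(\mu)+\epsilon'N .
\]
The Donsker--Varadhan inequality gives
\[
\E_{\mu^{\otimes n}}\mathcal V\le n\,\KL(\mu\|\nu)+N\log(2|\mathcal P|).
\]
Under $\mu^{\otimes n}$, the matrix $\mathsf C$ has mean
\[
\chi(\mu)\,\mathrm{Id}+\frac{\|m-m'\|^2}N\mathbf 1\mathbf 1^\top\succeq\chi(\mu)\,\mathrm{Id},
\]
and its entries are bounded with variance at most $C\,\mathrm{dep}(\mu)$. For $k$ large we thus have
\[
\E\log\det(\mathrm{Id}+\mathsf C/\eta^2)\ge n\log(1+\chi(\mu)/\eta^2)-\epsilon' .
\]
Also $\E_\mu\|X(w-m')\|^2\le\E_\mu\|X(w-m)\|^2+C\epsilon'N$. Combining these bounds and dividing by $n$, we obtain
\[
H(\mu)-\frac{\E_\mu\|X(w-m)\|^2}{2\eta^2}\le\sum_iH(\mu_i)-\frac M2\log\Bigl(1+\frac{\chi(\mu)}{\eta^2}\Bigr)+N\Bigl(C\epsilon'(1+\eta^{-2})+\frac{\log(2|\mathcal P|)}n\Bigr).
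\]
The last bracket is below $\epsilon/2$ for small $\epsilon'$ and large $n$. Inserting this in \eqref{eq:pin} completes the proof. \qed

\end{document}
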